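# Limits of the $1/L^2$ rate for sequential SoS transport maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanger, Zahm, Cui and Schreiber approximate a density by composing $L$ Knothe–Rosenblatt maps of Sum-of-Squares (SoS) densities along a sequence of bridging densities. Under three assumptions, they bound by $O(L^{-2})$ both the $\alpha$-divergence between consecutive bridging densities and the error at each layer. We ask how small these two quantities can be together, for a Legendre basis of degree $p$ and a fixed variable ordering.

For every dimension and every non-integer $s>1$, we give a positive $C^s$ target for which the larger quantity is at least of order $L^{-2}+(p\sqrt{\log 2p}\,L\log 2L)^{-2s/(s+1)}$, whatever the bridging densities and the layers. Up to logarithms, the rate $L^{-2}$ thus needs a degree at which a single layer is already as accurate. In dimension one and at fixed degree $p\ge18$, we construct bridging densities that match the lower bound, so the exact worst-case rate is $(L\log L)^{-2s/(s+1)}$. Finally, at fixed degree, tempered and diffusion-based bridging densities make both quantities $O(L^{-2})$ only if the target equals the reference.

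## 1 Introduction

A transport map turns samples of a reference density $\rho_{\rm ref}$ into approximate samples of a target $\pi$. One way to obtain such a map is to fit a tractable density to $\pi$ and take its Knothe–Rosenblatt (KR) map. For squared polynomials of degree $p$ and $\sqrt\pi\in C^s$, the squared Hellinger error is $O(p^{-2s})$ [4]. Cui and Dolgov [2] proposed to compose several KR maps, each fitted to one member of a sequence of bridging densities $\pi^{(0)}=\rho_{\rm ref},\dots,\pi^{(L)}=\pi$. A polynomial version appears in [3].

Zanger, Zahm, Cui and Schreiber [1] extend this method to SoS densities and $\alpha$-divergences. They prove a conditional error bound and, with suitable tempering or diffusion schedules, obtain the rate $O(L^{-2})$. The degree enters only through the assumptions, so one may hope that many cheap layers can replace one expensive layer at this rate. They also ask whether the bridging densities can be chosen optimally. We study both questions through the *defect* $\mathcal E$: the largest divergence between two consecutive bridging densities, or between a bridging density and its approximation. This is the quantity that the analysis of [1] controls.

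The first result is a lower bound for all bridging densities, in any dimension (Theorem 3). For non-integer $s>1$, one explicit $C^s$ target forces
$$\mathcal E\ \ge\ c\Big[L^{-2}+\big(p\sqrt{\log 2p}\;L\log 2L\big)^{-2s/(s+1)}\Big]$$
for all $p$ and $L$. The reason is that the resolution of a composition of near-identity layers is limited by the Hellinger length of the path it follows, however finely that path is divided.

The second result concerns the two families of bridging densities used in [1]. At fixed degree, neither has defect $O(L^{-2})$, for any schedule and any target other than the reference (Theorem 4). For positive $C^s$ targets, tempering does reach this rate once $p\ge L^{1/s}$ (Proposition 5).

The third result is a matching construction in dimension one, for $p\ge18$ (Theorem 6). Its bridging densities magnify one part of the target after another. At fixed degree they attain the lower bound, including the factor $\log L$.

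Related questions have been studied for controlled flows. Finitely many vector fields can generate approximations of general diffeomorphisms [5, 6]. Li, Lin and Shen [7] and Cheng, Li, Lin and Shen [8] study the least time needed to reach a target with arbitrary accuracy. For one-dimensional ReLU flows, it is the total variation of the logarithm of the target's derivative [8]. That quantity is finite for our targets, and we use a radius of analyticity in its place. The lower bound adapts the distortion estimates of one-dimensional dynamics [9]. The construction uses the Moser–Zehnder device of approximating successive smoothings of the target [10].

Section 2 fixes the setting and Section 3 gives the lower bound. Section 4 treats tempering and diffusion, and Section 5 gives the construction. The longer proofs are in Appendix A.

## 2 Sequential SoS maps and their defect

We work on $[0,1]^d$ with $\rho_{\rm ref}=1$. The transformed Legendre bases of [1] reduce to this case by a coordinatewise change of variables, and smoothness always refers to the cube coordinates. We write $\varpi=3.14\ldots$, keeping $\pi$ for densities. Unless stated otherwise, constants $c,C>0$ may depend on $\alpha,s,d$ and the target, but not on $p$ or $L$.

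A *layer of degree $p\ge1$* is a probability density $\rho=\Phi^\top A\Phi$, where $A\succeq0$ and $\Phi$ is a basis of the space $\mathbb P_p$ of polynomials of total degree at most $p$. For a density $f$, let $S[f]$ be the inverse of its KR map. The components of $S[f]$ are the conditional distribution functions of $f$, in a fixed variable ordering. Layers $\rho^{(1)},\dots,\rho^{(L)}$ define
$$\widetilde S_\ell=S[\rho^{(\ell)}]\circ\dots\circ S[\rho^{(1)}],\qquad \widetilde\pi^{(\ell)}=\prod_{k\le\ell}\rho^{(k)}\circ\widetilde S_{k-1}.\tag{1}$$
Thus $\widetilde S_\ell^{-1}$ is the composed transport map of [1], and $\widetilde S_\ell=S[\widetilde\pi^{(\ell)}]$.

Fix $\alpha\in\mathbb R$. The $\alpha$-divergence is $D_\alpha(f\|g)=\int\phi_\alpha(f/g)\,g$, where $\phi_\alpha(1)=\phi_\alpha'(1)=0$ and $\phi_\alpha''(t)=t^{\alpha-2}$.

**Definition 1.** A *scheme* of degree $p$ and depth $L$ for $\pi$ consists of probability densities $\pi^{(0)}=1,\pi^{(1)},\dots,\pi^{(L)}=\pi$ and $L$ layers of degree $p$. Its *defect* is
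$$\mathcal E=\max_{1\le\ell\le L}\max\big\{D_\alpha(\pi^{(\ell)}\|\pi^{(\ell-1)}),\ D_\alpha(\pi^{(\ell)}\|\widetilde\pi^{(\ell)})\big\}.$$

The assumptions of [1, Section 4] are that, for some $\omega<1$, some $\epsilon\ge0$ and all $\ell$,

- **(A1)** $D_\alpha(\pi^{(\ell)}\|\pi^{(\ell-1)})\le\eta(L)$;
- **(A2)** $D_\alpha(\pi^{(\ell)}\|\widetilde\pi^{(\ell)})\le\omega D_\alpha(\pi^{(\ell)}\|\widetilde\pi^{(\ell-1)})$;
- **(A3)** $D_\alpha(\pi^{(\ell)}\|\widetilde\pi^{(\ell-1)})\le(1+\epsilon)D_\alpha(\pi^{(\ell)}\|\pi^{(\ell-1)})+D_\alpha(\pi^{(\ell-1)}\|\widetilde\pi^{(\ell-1)})$.

The induction in [1] bounds the error of every layer by $\frac{\omega(1+\epsilon)}{1-\omega}\eta(L)$. So, for fixed $\omega$ and $\epsilon$, a lower bound on $\mathcal E$ is also a lower bound, up to a constant, on every $\eta(L)$ for which (A1)–(A3) can hold.

Put $H(f,g)=\|\sqrt f-\sqrt g\|_2$. The ratio $\phi_\alpha(t)/(\sqrt t-1)^2$ is positive and has positive limits at $0$, $1$ and $\infty$, so $D_\alpha\ge cH^2$. The triangle inequality and invariance under transport give
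$$H(\pi^{(\ell)},\widetilde\pi^{(\ell)})\le C\sqrt{\mathcal E},\qquad H(\rho^{(\ell)},1)=H(\widetilde\pi^{(\ell)},\widetilde\pi^{(\ell-1)})\le C\sqrt{\mathcal E}.\tag{2}$$
The lower bounds use only (2). They therefore also apply to unnormalized densities with masses bounded below, on which normalization is Lipschitz for $H$. For the upper bounds we use
$$D_\alpha(f\|g)\le C\int\log^2(f/g)\,g\qquad\text{whenever }|\log(f/g)|\le C.\tag{3}$$

## 3 Lower bound for arbitrary bridging densities

### 3.1 Analyticity of composed layers

A composition of $L$ polynomials has degree exponential in $L$. For near-identity maps, the next estimate replaces that degree by a quantity in which $L$ does not appear.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, and let $f_1,\dots,f_L$ be increasing bijections of $[0,1]$ with $f_\ell'=1+h_\ell$, $h_\ell\in\mathbb P_n$ and $\|h_\ell\|_2\le c/n$. Put $F=f_L\circ\dots\circ f_1$. Then there is a function $M>0$ with*
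$$\int_0^1M\le Cn\Big(1+\sqrt{\log n}\sum_\ell\|h_\ell\|_2\Big)$$
*such that $0<|F'(z)|\le2F'(x)$ for all $x\in[0,1]$ and all $z\in\mathbb C$ with $|z-x|\le1/(2M(x))$.*

The proof is in Appendix A.1.

### 3.2 A target that needs a long path

For non-integer $s>1$, define
$$\sqrt{\pi_\star(\boldsymbol x)}=\frac{2+w(x_1)}Z,\qquad w(x)=\sum_{j\ge1}2^{-js}\cos(2^j\varpi x),$$
where $Z\in[1,3]$ normalizes $\pi_\star$. The Weierstrass function $w$ lies in $C^s$ and satisfies $|w|<1$. Hence $\log\pi_\star\in C^s$.

**Proposition 2.** *There is $c_0>0$ with the following property. Take any number $L$ of layers of degree $p$ with $H(\rho^{(\ell)},1)\le c_0/p$. Put $\Omega=\sum_\ell H(\rho^{(\ell)},1)$ and $R=p(1+\sqrt{\log2p}\,\Omega)$. Then*
$$H(\pi_\star,\widetilde\pi^{(L)})\ge c\,(R\log2R)^{-s}.$$

*Proof.* Let $1+h_\ell$ be the first marginal of $\rho^{(\ell)}$ and $f_\ell$ its distribution function. Then $h_\ell\in\mathbb P_n$ with $n=2p$. By triangularity, the first marginal of $\widetilde\pi^{(L)}$ is $F'$, where $F=f_L\circ\dots\circ f_1$.

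Marginalization decreases $H$, and $\|h_\ell\|_\infty\le(n+1)\|h_\ell\|_2$ by Nikolskii's inequality. Therefore
$$\|h_\ell\|_2\le H(\rho^{(\ell)},1)\,\big\|1+\sqrt{1+h_\ell}\big\|_\infty\le H(\rho^{(\ell)},1)\Big(2+\tfrac{n+1}2\|h_\ell\|_2\Big).$$
For small $c_0$ this gives $\|h_\ell\|_2\le4H(\rho^{(\ell)},1)$. Proposition 1 then applies, with $\int M\le C_1R$ for some $C_1\ge1$.

By Markov's inequality, the set
$$E=\{x\in[0,\tfrac12]:M(x)\le8C_1R,\ F'(x)\le8\}$$
has measure at least $1/4$. For $x\in E$, the function $g=\sqrt{F'}$ is holomorphic and bounded by $4$ on the disc of radius $r=1/(16C_1R)$ around $x$.

Let $k_0$ be a large integer depending on $s$. Let $j\ge1$ be the least integer for which $k=\lceil sj\rceil+k_0$ and $\tau=2^{-j}$ satisfy $k\tau\le r/2$. Then $2^j\le CR\log2R$. The operator
$$\mathcal Du(x)=2^{-k}\sum_{i=0}^k(-1)^i\binom ki u(x+i\tau)$$
satisfies $\|\mathcal Du\|_{L^2(E)}\le\|u\|_2$. For $x\in E$, Cauchy's estimate gives
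$$|\mathcal Dg(x)|\le2^{-k}\tau^k\cdot4\,k!\,(2/r)^k\le4\cdot2^{-k_0}2^{-js}.$$

On the other hand, $\mathcal D$ annihilates constants and the terms of $w$ with index above $j$. It fixes the term of index $j$. It multiplies the amplitude of the term of index $j-i$ by $\sin^k(2^{-i-1}\varpi)\le2^{-ik/2}$. Moreover, $|\cos(2^j\varpi x)|\ge\sin(\varpi/16)$ outside a subset of $[0,1]$ of measure $1/8$. So, on a subset of $E$ of measure at least $1/8$,
$$|\mathcal D(\sqrt{\pi_\star}-g)|\ge2^{-js}\Big(\tfrac13\sin\tfrac\varpi{16}-\sum_{i\ge1}2^{i(s-k_0/2)}-4\cdot2^{-k_0}\Big)\ge c\,2^{-js}.$$
Hence $H(\pi_\star,\widetilde\pi^{(L)})\ge\|\sqrt{\pi_\star}-g\|_2\ge c\,2^{-js}$. ∎

**Theorem 3.** *Let $d\ge1$, $\alpha\in\mathbb R$, and let $s>1$ be non-integer. For all $p,L\ge1$, every scheme of degree $p$ and depth $L$ for $\pi_\star$ satisfies*
$$\mathcal E\ge c\Big[L^{-2}+\big(p\sqrt{\log2p}\;L\log2L\big)^{-2s/(s+1)}\Big].$$

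*Proof.* Let $\delta=C\sqrt{\mathcal E}$ be the bound in (2). Since $H(\pi_\star,1)\le(L+1)\delta$, we have $\delta\ge c/L$. If $\delta>c_0/p$, it follows that $\delta\ge c(pL)^{-1/2}\ge c(pL)^{-s/(s+1)}$, which suffices.

Otherwise Proposition 2 applies with $\Omega\le L\delta$, so $R\le Cp\sqrt{\log2p}\,L\delta$. In this case $p\le c_0/\delta\le CL$, so $\log2R\le C\log2L$. Thus
$$\delta\ge c\big(p\sqrt{\log2p}\,L\delta\log2L\big)^{-s},$$
and solving for $\delta$ gives the claim. ∎

**Remark 1.** For $\pi_\star$, a defect $O(L^{-2})$ requires $p\ge cL^{1/s}/\log^{3/2}L$. At that degree, Jackson's theorem applied to $\sqrt{\pi_\star}$ gives a single layer with error $O(L^{-2}\log^{3s}L)$.

**Remark 2.** Theorem 3 bounds the defect. A scheme with larger steps, such as the greedy phase in [1, Section 5.2], may have a final error much smaller than its defect. Proposition 2 bounds the final error itself, for layers within $c_0/p$ of the reference.

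## 4 Tempered and diffusion-based bridging densities

Tempered bridging densities are $\pi^{(\ell)}\propto\pi^{\beta_\ell}$ with $0=\beta_0\le\dots\le\beta_L=1$.

Diffusion-based ones are $\pi^{(\ell)}=\pi_{t_\ell}$ with $\infty=t_0\ge\dots\ge t_L=0$. Here $\pi_t$ is the law of $e^{-t}\boldsymbol X+\sqrt{1-e^{-2t}}\boldsymbol Z$ for independent $\boldsymbol X\sim\pi$ and $\boldsymbol Z\sim\mathcal N(0,I_d)$. In this case the reference is Gaussian, and the Gaussian distribution function identifies $\mathbb R^d$ with the open cube.

**Theorem 4.** *Fix $p$, $d$ and $\alpha$. Suppose that a probability density $\pi$ has schemes of degree $p$ with $\mathcal E\le C/L^2$ for infinitely many $L$.*

1. *After modification on a null set, $\log\pi$ extends holomorphically to a complex neighborhood of $[0,1]^d$.*
2. *If these schemes use tempered or diffusion-based bridging densities, with any schedules, then $\pi=\rho_{\rm ref}$.*

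The proof is in Appendix A.2. The theorem does not contradict the conditional bound of [1]. It shows that, for these two families and a fixed basis, (A1)–(A3) cannot hold with $\eta(L)=O(L^{-2})$ and with $\omega,\epsilon$ independent of $L$, unless $\pi=\rho_{\rm ref}$.

A growing degree restores the rate, and the threshold in Remark 1 is sharp up to logarithms in every dimension.

**Proposition 5.** *Let $\log\pi\in C^s([0,1]^d)$ with non-integer $s>1$, and let $\beta_\ell=\ell/L$. For all $p\ge1$ and all $L\ge L_0(\pi,s)$, there are layers of degree $p$ with $\mathcal E\le C(L^{-2}+p^{-2s})$.*

*Proof.* The maps $S_\ell=S[\pi^{(\ell)}]$ and their inverses are uniformly bounded in $C^s$. The probability densities $g_\ell=(\pi^{(\ell)}/\pi^{(\ell-1)})\circ S_{\ell-1}^{-1}$ therefore satisfy $\|g_\ell-1\|_{C^s}\le C/L$. In particular, $S[g_\ell]$ is $(1+C/L)$-Lipschitz. Uniqueness of the KR map gives $S_\ell=S[g_\ell]\circ S_{\ell-1}$.

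Jackson's theorem, applied to $\sqrt{g_\ell}-1$, gives $q_\ell\in\mathbb P_p$ with $\|q_\ell-\sqrt{g_\ell}\|_\infty\le Cp^{-s}/L$. For $\rho^{(\ell)}=q_\ell^2/\int q_\ell^2$ we obtain
$$\|\log\rho^{(\ell)}-\log g_\ell\|_\infty+\|S[\rho^{(\ell)}]-S[g_\ell]\|_\infty\le Cp^{-s}/L.$$
The discrete Gronwall inequality yields $\|\widetilde S_\ell-S_\ell\|_\infty\le Cp^{-s}$. Now compare (1) with $\pi^{(\ell)}=\prod_{k\le\ell}g_k\circ S_{k-1}$. Since $\log g_k$ is $(C/L)$-Lipschitz, $\|\log\widetilde\pi^{(\ell)}-\log\pi^{(\ell)}\|_\infty\le Cp^{-s}$. Inequality (3) now bounds both terms of the defect. ∎

## 5 Rate-optimal bridging densities in dimension one

**Theorem 6.** *Let $d=1$, $\alpha\in\mathbb R$, $\omega\in(0,1)$, and let $\log\pi\in C^s([0,1])$ with non-integer $s>1$. There are $C$ and $L_0$ such that, for all $p\ge18$ and $L\ge L_0$, some scheme of degree $p$ and depth $L$ satisfies (A1)–(A3) with this $\omega$, with $\epsilon=0$, and with*
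$$\mathcal E\le\eta(L)=C\Big[\frac{\log^4L}{L^2}+\big(L(p+\log L)\big)^{-2s/(s+1)}\Big].$$

**Corollary 1.** *For $d=1$, fixed $p\ge18$ and non-integer $s>1$, the infimum of the defect is $O((L\log L)^{-2s/(s+1)})$ for every target with $\log\pi\in C^s$. For $\pi_\star$ it has exactly this order.*

### 5.1 Stretching and sweeping

We use the variable $u\in\mathbb R$ given by $y=\sigma(u)=1/(1+e^{-u})$. An increasing bijection $f$ of $[0,1]$ then becomes $g=\sigma^{-1}\circ f\circ\sigma$. For a small step size $\delta$, we use two kinds of *moves*.

- A *transport move* is the flow, for a time $|t|\le\delta$, of $\dot u=a+b\sigma(u)$ with $a,b\in[0,1]$.
- A *writing move* comes from a polynomial $f$ with $\deg f'\le p/6$, $\|f'-1\|_\infty\le C\delta$ and $\|g''\|_\infty\le C$.

A *word* is a finite sequence of moves, and we use the same letter for its composition. It is *$T$-tame* if the composition of every initial segment has derivative in $[1/T,T]$. Put $K=\lceil s\rceil+2$ and
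$$\|e\|_{\lambda,I}=\max_{0\le k\le K}\lambda^{1-k}\sup_I|e^{(k)}|,\qquad\|e\|_\lambda=\|e\|_{\lambda,\mathbb R}.$$
This is the $C^K$ norm of $\lambda e(\cdot/\lambda)$. The constants in this subsection depend only on $s$.

To make a correction at frequency $\lambda$, we stretch the line, slide it past a fixed polynomial bump that writes the correction, and undo the stretch.

**Proposition 7.** *There is $\lambda_*$ with the following property. Let $p\ge18$, $\lambda_*\le\lambda\le1/\delta$ and $U\ge1$. Let $e$ be smooth and supported in $[-U,U]$, with $\|e\|_\lambda\le\nu\le1/\lambda$. Then there is a $2\lambda$-tame word $W$ with at most $CU\delta^{-1}\big(1+\lambda/(p+\log\lambda)\big)$ moves such that $\|W-\mathrm{id}\|_{C^1(\mathbb R)}\le C\nu$ and*
$$\|W-\mathrm{id}-e\|_{\lambda,[-U,U]}\le C\lambda^{1-K}\|e^{(K)}\|_\infty+C\nu(\lambda^{-1/2}+\lambda\delta).\tag{4}$$

Repeating this at increasing frequencies approximates any map near the identity. Define
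$$\mathcal N(\delta)=\frac1\delta\Big(\log^2\frac1\delta+\frac{\delta^{-1/s}}{p+\log(1/\delta)}\Big).$$

**Proposition 8.** *There are $\nu_0,\delta_0>0$ with the following property. If $p\ge18$, $\delta\le\delta_0$ and $\|G-\mathrm{id}\|_{C^{s+1}(\mathbb R)}\le\nu_0$, then some $(C/\delta)$-tame word $F$ with at most $C\mathcal N(\delta)$ moves satisfies $\|F-\mathrm{id}\|_{C^1}\le1/2$ and*
$$|F(u)-G(u)|+|F'(u)-G'(u)|\le C\delta\exp(|u|/4)\qquad(u\in\mathbb R).$$

The proofs are in Appendices A.3 and A.4.

### 5.2 From words to bridging densities

*Proof of Theorem 6.* **Step 1: a word for the target.** Let $\Pi$ be the distribution function of $\pi$, and write $G=\sigma^{-1}\circ\Pi\circ\sigma=\mathrm{id}+r$. With $y=\sigma(u)$, put $P_0=\Pi(y)/y$ and $P_1=(1-\Pi(y))/(1-y)$. These functions of $u$ are bounded below and bounded in $C^s(\mathbb R)$. Also
$$P_0'=(1-y)(\pi(y)-P_0),\qquad P_1'=y(P_1-\pi(y)).$$
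Hence $r=\log(P_0/P_1)$ is bounded in $C^{s+1}(\mathbb R)$, and $G'=\pi(y)/(P_0P_1)\ge c$.

For a large constant $m$, the map $G$ is the composition of the $m$ maps $(\mathrm{id}+\frac imr)\circ(\mathrm{id}+\frac{i-1}mr)^{-1}$, each within $\nu_0$ of the identity in $C^{s+1}$. Apply Proposition 8 to each and concatenate the words. The factors have bounded displacements and second derivatives. So we obtain a $(C/\delta)$-tame word $F$ with at most $C\mathcal N(\delta)\le C\delta^{-2}$ moves and
$$|F-G|+|\log(F'/G')|\le C\min\{1,\delta\exp(|u|/4)\}.\tag{5}$$

**Step 2: replacing moves by layers.** For each move, $\sqrt{f'}$ is within $C\delta^7$ of a polynomial of degree at most $p$, uniformly on $[0,1]$.

- For a writing move, take the sixth-order Taylor polynomial of $\sqrt{1+h}$ in $h=f'-1$.
- A transport move is the flow of the cubic field $V(y)=y(1-y)(a+by)$. The sixth-order Taylor polynomial of $\sqrt{f'}$ in time is $\sum_{j\le6}\frac{t^j}{j!}(V\partial_y+V'/2)^j1$, which has degree at most $12$.

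Squaring and normalizing gives a layer $\rho$ with $|\log(\rho/f')|\le C\delta^7$ and $\|\rho-1\|_\infty\le C\delta$. Its distribution function $\hat f$ satisfies the same bound $C\delta^7$ for $|\log(\hat f/f)|$ and $|\log((1-\hat f)/(1-f))|$. In the variable $u$, this gives $|\hat g-g|+|\log(\hat g'/g')|\le C\delta^7$.

Replace every move in this way. By tameness, every consecutive block of the original word is $C\delta^{-2}$-Lipschitz. A telescoping sum shows that every initial composition changes by at most $C\delta^{-2}\delta^{-2}\delta^7=C\delta^3$. Each $\log g'$ is $C$-Lipschitz, so $\log F'$ changes by at most $C\delta^{-2}\delta^3=C\delta$. Thus (5) still holds.

Since $\log\sigma'$ is $1$-Lipschitz, the resulting density $\widetilde\pi$ satisfies
$$|\log(\widetilde\pi/\pi)(\sigma(u))|\le C\min\{1,\delta\exp(|u|/4)\}.$$
By (3) and $\sigma'(u)\le\exp(-|u|)$, we get $D_\alpha(\pi\|\widetilde\pi)\le C\delta^2$.

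**Step 3: the scheme.** Take
$$\delta=C'\max\big\{L^{-1}\log^2L,\ (L(p+\log L))^{-s/(s+1)}\big\}.$$
For large $L$ we have $\frac13\log L\le\log(1/\delta)\le\log L$. If $C'$ is large, at most $L-2$ layers have been used. Pad them with layers $\rho=1$ until there are $L-2$.

Append the two layers that Step 2 associates with the translations by $b\delta$ and $-b\delta$, where $b$ is a constant. They cancel up to $O(b^7\delta^7)$ in $C^1$. For large $L$ we therefore have $D_\alpha(\pi\|\widetilde\pi^{(L)})\le C\delta^2$ with $C$ independent of $b$. The last layer equals $1-b\delta(1-2y)+O(b^2\delta^2)$, so $H(\widetilde\pi^{(L)},\widetilde\pi^{(L-1)})\ge cb\delta$. For $b$ large,
$$D_\alpha(\pi\|\widetilde\pi^{(L)})\le\omega D_\alpha(\pi\|\widetilde\pi^{(L-1)}),\qquad D_\alpha(\pi\|\widetilde\pi^{(L-1)})\le Cb^2\delta^2.$$
Set $\pi^{(\ell)}=\widetilde\pi^{(\ell)}$ for $\ell<L$. Then (A1) holds with $\eta(L)=Cb^2\delta^2$, (A2) holds, and (A3) is an equality with $\epsilon=0$. ∎

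## 6 Conclusion and Outlook

For positive $C^s$ targets, with non-integer $s>1$, a defect of order $L^{-2}$ costs degree $L^{1/s}$ in the worst case, up to logarithms and in every dimension. In dimension one, at fixed degree $p\ge18$, the best worst-case rate compatible with (A1)–(A3) is $(L\log L)^{-2s/(s+1)}$. In that setting, this answers the question of [1] about optimal bridging densities at the level of rates.

Several questions remain. The construction uses full knowledge of the target and does not address sampling error. The joint dependence on $p$ and $L$ is determined in dimension one only up to logarithms. For $d\ge2$ at fixed degree, we have no matching upper bound. The lower bounds do not cover rotations or permutations between layers, as in lazy maps. Finally, we do not know whether every positive analytic target admits some bridging densities with defect $O(L^{-2})$ at fixed degree.

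## Appendix A Proofs

### A.1 Proof of Proposition 1

We use two classical inequalities for $P\in\mathbb P_n$ on $[0,1]$, see [11]. Markov's inequality is $\|P'\|_2\le Cn^2\|P\|_2$. Nikolskii's inequality is $\|P\|_\infty\le(n+1)\|P\|_2$, and it implies $\|P\|_\infty\le(n+1)^2\|P\|_1$.

**Step 1: a maximal function.** Put $\Delta(y)=\sqrt{y(1-y)}/n+n^{-2}$. For $h\in\mathbb P_n$, let $h^*(y)$ be the maximum of $|h|$ on the complex disc of radius $2\Delta(y)$ around $y$. We claim that
$$\|h^*\|_2\le C\|h\|_2,\qquad\|h^*\|_\infty\le Cn\|h\|_2.\tag{6}$$
Let $c_j$ be the coefficients of $h$ in the orthonormal Legendre basis. Orthogonality of the associated Legendre functions gives
$$\|(y(1-y))^{k/2}h^{(k)}\|_2^2=\sum_{k\le j\le n}c_j^2\frac{(j+k)!}{(j-k)!}\le(2n)^{2k}\|h\|_2^2.$$
Markov's inequality gives $\|h^{(k)}\|_2\le(Cn^2)^k\|h\|_2$. The squares of both functions lie in $\mathbb P_{2n}$, so their sup norms are at most $2n+1$ times their $L^2$ norms. Hence $\|\Delta^kh^{(k)}\|_2\le C^k\|h\|_2$ and $\|\Delta^kh^{(k)}\|_\infty\le(2n+1)C^k\|h\|_2$. Now (6) follows from $h^*\le\sum_k(2\Delta)^k|h^{(k)}|/k!$.

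Choose the constant $c$ in the proposition so that $h_\ell^*\le1/2$.

**Step 2: the function $M$.** Let $F_\ell=f_\ell\circ\dots\circ f_1$ and $m_\ell=F_\ell'/(\Delta\circ F_\ell)$. Put
$$a_\ell=h_\ell^*+a_\ell^-+a_\ell^+,\qquad a_\ell^-(y)=\frac1y\int_0^y|h_\ell|,\qquad a_\ell^+(y)=\frac1{1-y}\int_y^1|h_\ell|.$$
By (6) and Hardy's inequality, $\|a_\ell\|_2\le C\|h_\ell\|_2$.

We have $f_\ell(y)\ge y(1-a_\ell^-)$ and $1-f_\ell(y)\ge(1-y)(1-a_\ell^+)$, with $a_\ell^\pm\le1/2$. Since $(1-t)^{-1/2}\le1+t$ on $[0,1/2]$,
$$\frac{f_\ell'(y)\Delta(y)}{\Delta(f_\ell(y))}\le(1+h_\ell^*)(1+a_\ell^-)(1+a_\ell^+)\le1+3a_\ell(y).$$
Thus $m_\ell\le m_{\ell-1}(1+3a_\ell\circ F_{\ell-1})$, and every $m_\ell$ is bounded by
$$M=m_0+3\sum_{\ell=1}^Lm_{\ell-1}\cdot(a_\ell\circ F_{\ell-1}).$$
Substituting $y=F_{\ell-1}(x)$ in the $\ell$-th term gives
$$\int M=\int\frac1\Delta+3\sum_\ell\int\frac{a_\ell}\Delta.$$
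The stated bound follows from $\|1/\Delta\|_1\le\varpi n$ and $\|1/\Delta\|_2\le Cn\sqrt{\log n}$.

**Step 3: complex distortion.** Fix $x$ and let $r=1/(2M(x))$. We show by induction that, on the disc $|z-x|\le r$, $F_\ell'$ has no zero and $|\log(F_\ell'(z)/F_\ell'(x))|\le2/3$.

Suppose this holds for all $k<\ell$, and write $y_k=F_k(x)$. Since $e^{2/3}<2$,
$$|F_k(z)-y_k|\le2rF_k'(x)\le\Delta(y_k).$$
On the disc of radius $\Delta(y_k)$ around $y_k$, we have $|f_{k+1}'|\ge1/2$. Cauchy's estimate gives $|f_{k+1}''|\le h_{k+1}^*(y_k)/\Delta(y_k)$ on the same disc. By the chain rule, $F_\ell'(z)\ne0$ and
$$\Big|\log\frac{F_\ell'(z)}{F_\ell'(x)}\Big|\le4r\sum_{k<\ell}m_k(x)h_{k+1}^*(y_k)\le\frac43rM(x)=\frac23.\qquad∎$$

### A.2 Proof of Theorem 4

In this proof, constants may depend on $p$.

**Analyticity.** By (2), $\|\rho^{(\ell)}-1\|_1\le C/L$. All norms on $\mathbb P_{2p}$ are equivalent. The components of $S[\rho^{(\ell)}]$ are rational functions whose denominators are marginals of $\rho^{(\ell)}$. So, for large $L$, both $S[\rho^{(\ell)}]-\mathrm{id}$ and $\log\rho^{(\ell)}$ are holomorphic on the polydisc $\{|z_i|\le3\}$, with $C^1$ norms at most $C/L$.

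The maps $\widetilde S_\ell$ preserve the real cube. If $\boldsymbol x$ is in the cube and $|\boldsymbol z-\boldsymbol x|\le e^{-C}$, induction gives
$$|\widetilde S_\ell(\boldsymbol z)-\widetilde S_\ell(\boldsymbol x)|\le(1+C/L)^\ell e^{-C}\le1.$$
By (1), the functions $\log\widetilde\pi^{(\ell)}$ are holomorphic and uniformly bounded on a fixed neighborhood of the cube. By Montel's theorem, every $H$-limit of these densities has a holomorphic logarithm there. This applies to $\pi$.

**Tempering.** Suppose that $P=\log\pi$ is not constant, and let $\pi^{[\beta]}\propto\pi^\beta$. The function
$$\theta(\beta)=\min_{h\in\mathbb P_{2p}}\big\|P-h\circ S[\pi^{[\beta]}]\big\|_2$$
is continuous on $[0,1]$. Let $0<\ell'-\ell\le\lceil\sqrt L\rceil$ and $h=\sum_{\ell<k\le\ell'}(\rho^{(k)}-1)$. The bounds above give $|\widetilde S_{k-1}-\widetilde S_\ell|\le CL^{-1/2}$ for these $k$, and hence
$$\log\widetilde\pi^{(\ell')}-\log\widetilde\pi^{(\ell)}=h\circ\widetilde S_\ell+O(1/L),\qquad\|h\|_{C^1}\le CL^{-1/2}.$$
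All the densities involved are uniformly bounded above and below. So (2) gives, for every $k$,
$$\|\log\widetilde\pi^{(k)}-\log\pi^{(k)}\|_2+\|\widetilde S_k-S[\pi^{(k)}]\|_2\le C/L.$$
Therefore, in $L^2$,
$$(\beta_{\ell'}-\beta_\ell)P=\mathrm{const}+h\circ S[\pi^{(\ell)}]+O(1/L).$$
This implies both $\beta_{\ell'}-\beta_\ell\le CL^{-1/2}$ and $(\beta_{\ell'}-\beta_\ell)\theta(\beta_\ell)\le C/L$. Summing over $O(\sqrt L)$ consecutive blocks gives Riemann sums of $\theta$ whose mesh and value both tend to zero. Hence $\theta\equiv0$.

From $\theta(0)=0$, the function $P$ is a polynomial. From $\theta(1)=0$, we have $P=h\circ S[\pi]$ for a polynomial $h$. Let $x_i$ be the last variable on which $P$ depends, and fix the other variables so that $P$ is nonconstant in $x_i$. Only the $i$-th component of $S[\pi]$ then varies. It is a multiple of $\int_0^{x_i}e^P$, a transcendental entire function. A polynomial in such a function is constant or transcendental, so it cannot equal $P$. This is a contradiction.

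**Diffusion.** Suppose that $\pi\ne\rho_{\rm ref}$, and put $f_t=\pi_t/\rho_{\rm ref}$ on $\mathbb R^d$. By the first part, $f_0$ is bounded. Mehler's formula reads
$$f_t(\boldsymbol x)=\mathbb E f_0(e^{-t}\boldsymbol x+\sqrt{1-e^{-2t}}\boldsymbol Z).$$
The Hermite expansion shows that $t\mapsto\pi_t$ is $H$-continuous and injective on the compact interval $[0,\infty]$. Consecutive bridging densities are $O(1/L)$ apart, so some of the times $t_\ell$ converge to $1$. Thus $\pi_1$ is also an $H$-limit of densities $\widetilde\pi^{(\ell)}$.

It follows that $f_0$ and $f_1$ are smooth on the closed cube. In the Gaussian coordinates this gives $|\partial_if_t(\boldsymbol x)|\le Ce^{-x_i^2/2}$ for $t=0,1$. Fix all variables but $x_i$, and put $g(x_i)=\partial_if_1(\boldsymbol x)$. By Mehler's formula, $g$ is the convolution of an integrable function with a Gaussian of variance $e^2-1$. Hence, with $\hat g(\xi)=\int g(x)e^{-\mathrm ix\xi}dx$,
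$$|\hat g(\xi)|\le Ce^{-(e^2-1)\xi^2/2}.$$
Hardy's theorem [12] states that $|g|\le Ce^{-x^2/2}$ and $|\hat g|\le Ce^{-b\xi^2/2}$ with $b>1$ force $g=0$. So $f_1$ is constant, which contradicts injectivity. ∎

### A.3 Proof of Proposition 7

**Step 1: the bump.** We construct numbers $n,\Gamma\ge1$ and a polynomial $q$ of degree at most $p/6-1$ such that
$$c\min\{\lambda,p+\log\lambda\}\le n\le\lambda,\qquad\Gamma^{12}\le C\lambda^{1/2},\qquad\Gamma^6n\le C\lambda,\tag{7}$$
and such that $\kappa(t)=q(\sigma(t/n))$ satisfies
$$|\kappa^{(k)}(t)|\le\Gamma(1+|t|)^{-4}\quad(k\le K+1),\qquad|\hat\kappa(\xi)|\ge1/\Gamma\quad(|\xi|\le\xi_0).\tag{8}$$
Here $\xi_0\in(0,1]$ is a constant.

If $p\le\log\lambda$, take $q=y(1-y)$ and $n=1+\frac1{100}\log\lambda$. Then $|\kappa^{(k)}(t)|\le C\exp(-|t|/n)$. For $|\xi|\le1$,
$$\hat\kappa(\xi)=\frac{\varpi n^2\xi}{\sinh(\varpi n\xi)}\ge\exp(-\varpi n).$$
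So $\Gamma=C\exp(4n)$ works.

If $p>\log\lambda$, let $n$ be the largest odd integer not exceeding $\min\{\lambda,(p+6)/24\}$. Write $2y-1=\sin\vartheta$ with $|\vartheta|\le\varpi/2$, and take
$$q=\cos^2\vartheta\;D(\vartheta)^4,\qquad D(\vartheta)=\frac{\sin n\vartheta}{n\sin\vartheta}.$$
This is a polynomial in $y$ of degree $4n-2$. The Dirichlet kernel satisfies $|D^{(k)}|\le Cn^k/(1+n|\vartheta|)$. As a function of $u$, $\vartheta$ has bounded derivatives and $|\vartheta|\ge c\min\{|u|,1\}$. The factor $\cos^2\vartheta$ and its derivatives are $O(\exp(-|u|))$. Hence
$$|\kappa^{(k)}(t)|\le C\exp(-|t|/n)\,(1+\min\{|t|,n\})^{-4}\le C(1+|t|)^{-4}.$$
Since $\kappa\ge0$ and $\kappa(0)=1$, we get $\hat\kappa(0)\ge c$ and $|\hat\kappa'|\le C$. So a constant $\Gamma$ works.

**Step 2: the stretch.** Put $N=\lambda/n$, $b=U+2+\log N$ and $v(u)=1+(N-1)\sigma(u)$. Let $\Lambda$ be the translation by $-b$ followed by the flow of $v$ for time $2U+8$. Both $\Lambda$ and $\Lambda^{-1}$ are words of at most $CUN/\delta$ transport moves. We have
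$$\Lambda'(u)=\frac{v(\Lambda(u))}{v(u-b)}\in[1,N],\qquad(\log v)'(u)=\sigma(u+\log N)-\sigma(u).\tag{9}$$
In particular, $\Lambda^{-1}$ and $\log(\Lambda^{-1})'$ are $C$-Lipschitz on $\mathbb R$.

Let $I=[-U-2,U+2]$. For $u\in I$ we have $v(u-b)\le2$. Starting from $u-b$, the flow reaches $-\log N$ within time $2U+4$. It reaches $0$ within a further time $2$, since $v(u)\ge\frac N2\exp(u)$ for $u\le0$. It reaches $N$ within a further time $2$, since $v\ge N/2$ for $u\ge0$. Thus, on $I$,
$$N\le\Lambda\le(2U+8)N,\qquad N/4\le\Lambda'\le N.$$
All derivatives of $\log v$ are bounded, and they are $O(\exp(-u))$ for $u\ge0$, uniformly in $N$. Since $N^k\exp(-N)\le C_k$, differentiating (9) gives $|\Lambda^{(k)}|\le C_kN$ on $I$ by induction. So $\psi(t)=n\Lambda(t/\lambda)$ satisfies
$$\tfrac14\le\psi'\le1,\qquad|\psi^{(k)}|\le C/\lambda\quad(2\le k\le K+1)\qquad\text{on }\lambda I.\tag{10}$$

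Put $e_\lambda=\lambda e(\cdot/\lambda)$, and define $\tilde e$ by $\mathrm{id}+\tilde e=\psi\circ(\mathrm{id}+e_\lambda)\circ\psi^{-1}$. It is supported in $[0,(2U+8)\lambda]$, and
$$\tilde e(\psi(t))=e_\lambda(t)\int_0^1\psi'(t+\theta e_\lambda(t))\,d\theta.$$
By (10),
$$\|\tilde e\|_{C^K}\le C\nu,\qquad\|\tilde e^{(K)}\|_\infty\le C\lambda^{1-K}\|e^{(K)}\|_\infty+C\nu/\lambda.\tag{11}$$

**Step 3: the amplitudes.** Fix an even real Schwartz function $\kappa_0$ whose Fourier transform is supported in $(-\xi_0,\xi_0)$ and equals $1$ near $0$. Define $\kappa_1$ by $\hat\kappa_1=\hat\kappa_0/\hat\kappa$. By (8), $\|\hat\kappa_1\|_{C^2}\le C\Gamma^5$, so $|\kappa_1(t)|\le C\Gamma^5/(1+t^2)$. Put
$$a=(\kappa_1\mathbf 1_{[-\lambda,\lambda]})*\tilde e,\qquad\zeta=\Gamma^6\nu.$$
Then $\|a\|_{C^1}\le C\Gamma^5\nu$, and $a$ vanishes outside $|t|\le(2U+9)\lambda$. By (7), $n\zeta\le C$, and $\zeta$ is small when $\lambda_*$ is large.

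We have $\kappa*\kappa_1=\kappa_0$, and all moments of $\kappa_0$ of positive order vanish. Taylor's formula and the tail bound on $\kappa_1$ give
$$\|\kappa*a-\tilde e\|_{C^K}\le C\|\tilde e^{(K)}\|_\infty+C\zeta/\lambda.\tag{12}$$

**Step 4: the sweep.** Put $\tau=n\delta\le1$. For the points $\theta_i=i\tau$ with $|\theta_i|\le(2U+9)\lambda$, let
$$f_i(y)=y+\gamma_i\,y(1-y)q(y),\qquad\gamma_i=\delta a(\theta_i).$$
Then $\deg f_i'\le p/6$ and $|f_i'-1|=|\gamma_i|\,|(1-2y)\kappa+n\kappa'|\le Cn\delta\zeta\le C\delta$. In the variable $t=nu$, this map is
$$t\mapsto t+n\log\frac{1+\gamma_i(1-y)\kappa(t)}{1-\gamma_i\,y\,\kappa(t)},\qquad y=\sigma(t/n).$$
Conjugate it by the translation by $\theta_i$, and write the result as $\mathrm{id}+w_i$. Expanding the logarithm gives
$$w_i(t)=\tau a(\theta_i)\kappa(t-\theta_i)+O\big(\tau\zeta^2(1+|t-\theta_i|)^{-4}\big),\tag{13}$$
and the same holds for the derivatives up to order $K+1$. The second derivative in the variable $u$ is thus at most $Cn\tau\zeta\le C$, so $f_i$ is a writing move.

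Let $V_i$ be the successive compositions of the maps $\mathrm{id}+w_i$, in increasing order of $i$, and let $V$ be the last one. Between two writing moves, the translations combine into a single translation of length $\delta$ in $u$. So $\bar V(u)=V(nu)/n$ is a word of at most $CUN/\delta$ moves.

Put $z_i(t)=\max_{k\le K}|(V_i-\mathrm{id})^{(k)}(t)|$. As long as $z_{i-1}(t)\le1$, the chain rule gives
$$\max_{k\le K}|(w_i\circ V_{i-1}-w_i)^{(k)}(t)|\le C\tau\zeta(1+|t-\theta_i|)^{-4}z_{i-1}(t).$$
Since $\sum_i\tau(1+|t-\theta_i|)^{-4}\le C$, induction yields $z_i\le C\zeta\le1/2$ and $\|V-\mathrm{id}-\sum_iw_i\|_{C^K}\le C\zeta^2$.

The main terms of (13) form a Riemann sum for $\kappa*a$, with $C^K$ error at most $C\tau\zeta$. By (7), $\zeta^2+\zeta/\lambda\le C\nu\lambda^{-1/2}$ and $\tau\zeta\le C\nu\lambda\delta$. Together with (11) and (12), this bounds $\|V-\mathrm{id}-\tilde e\|_{C^K}$ by the right side of (4). In particular, $\|V-\mathrm{id}\|_{C^K}\le C\nu$.

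**Step 5: undoing the stretch.** Set $W=\Lambda^{-1}\circ\bar V\circ\Lambda$, so that $\lambda W(\cdot/\lambda)=\psi^{-1}\circ V\circ\psi$. On $[-\lambda U,\lambda U]$, both $V\circ\psi$ and $(\mathrm{id}+\tilde e)\circ\psi$ take values in $\psi(\lambda I)$. So (10) transfers the estimate of Step 4 to (4).

The Lipschitz bounds stated after (9) give $\|W-\mathrm{id}\|_{C^1(\mathbb R)}\le C\nu$. Forward flows of $v$ have derivative in $[1,N]$, backward flows have derivative in $[1/N,1]$, and $V_i'\in[\frac12,\frac32]$. Hence $W$ is $2N$-tame, with $N\le\lambda$. It has at most $CUN/\delta$ moves, and (7) gives the stated count. ∎

### A.4 Proof of Proposition 8

We choose constants in this order: $B$ large, $\lambda_0\ge\lambda_*$ large, $\nu_1$ small, $\nu_0$ small, and $\delta_0$ small. During the induction, $C$ is independent of these choices.

Let $\lambda_j=B^j\lambda_0$, and let $J$ be the largest index with $\lambda_J\le\delta^{-1/s}$. Put $U_j=4s(J-j+1)\log B$ and $I_j=[-U_j,U_j]$. With $\kappa_0$ as in Appendix A.3, define
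$$G_j=\mathrm{id}+(G-\mathrm{id})*\lambda_j\kappa_0(\lambda_j\,\cdot).$$
The vanishing moments of $\kappa_0$ give
$$\|G_j-G\|_{C^1}\le C\nu_0\lambda_j^{-s},\qquad\|G_{j+1}-G_j\|_{\lambda_{j+1}}\le C_B\,\nu_0\lambda_{j+1}^{-s}.\tag{14}$$
Also $|G_j^{(k)}|\le C\lambda_j^{k-1}$ for $1\le k\le K$.

We construct words $F_j$ with $\|F_j-\mathrm{id}\|_{C^1}\le1/2$ and
$$\|F_j-G_j\|_{\lambda_j,I_j}\le\nu_1\lambda_j^{-s}.\tag{15}$$
For small $\nu_0$, the empty word $F_0=\mathrm{id}$ qualifies.

Suppose that $F_j$ is given and $j<J$. By (15), $|F_j^{(k)}|\le C\lambda_j^{k-1}$ on $I_j$ for $1\le k\le K$. Let $\chi$ be a smooth cutoff with uniformly bounded derivatives, supported in $|u|\le U_j-1$ and equal to $1$ on $|u|\le U_j-2$. Then
$$e=\chi\cdot\big((G_j-F_j)\circ F_j^{-1}\big)$$
satisfies $\|e\|_{\lambda_j}\le C\nu_1\lambda_j^{-s}$. Put $\lambda=\lambda_{j+1}$. Since $K\ge s+2$,
$$\|e\|_\lambda\le\nu:=CB^{s+1}\nu_1\lambda^{-s},\qquad\lambda^{1-K}\|e^{(K)}\|_\infty\le CB^{-1}\nu_1\lambda^{-s}.$$
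For small $\nu_1$ we have $\nu\le1/\lambda$. Take $W$ from Proposition 7 with $U=U_j$, and set $F_{j+1}=W\circ F_j$.

On $I_{j+1}$ we have $\chi\circ F_j=1$, so $F_{j+1}-G_j=(W-\mathrm{id}-e)\circ F_j$. By (4),
$$\|F_{j+1}-G_j\|_{\lambda,I_{j+1}}\le C\nu_1\lambda^{-s}\Big[B^{-1}+B^{s+1}\big(\lambda_0^{-1/2}+\delta^{1-1/s}\big)\Big]\le\tfrac12\nu_1\lambda^{-s}.$$
With (14) and small $\nu_0$, this proves (15) for $j+1$. Moreover,
$$\|F_{j+1}-F_j\|_{C^1(\mathbb R)}\le CB\nu_1\lambda_j^{-s}.\tag{16}$$
These bounds sum to at most $1/2$ for small $\nu_1$, which completes the induction.

Let $F=F_J$. It is $(C/\delta)$-tame, because each $W$ is $2\lambda_J$-tame and $F_j'\in[\frac12,\frac32]$. By (14)–(16),
$$|F-G|+|F'-G'|\le C\lambda_j^{-s}\le C\delta B^{s(J-j)}\qquad\text{on }I_j.$$
On $I_J$ this is the required bound. For $u\in I_j\setminus I_{j+1}$ we have $B^{s(J-j)}\le\exp(|u|/4)$. Outside $I_0$, the error is bounded by a constant and $\delta\exp(|u|/4)\ge c$. So the error bound holds on all of $\mathbb R$.

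Finally, $p+\log\lambda_J\le C(J-j+1)(p+\log\lambda_j)$. The number of moves is therefore at most
$$\frac C\delta\sum_{j=1}^J(J-j+2)\Big(1+\frac{\lambda_j}{p+\log\lambda_j}\Big)\le\frac C\delta\Big(J^2+\frac{\lambda_J}{p+\log\lambda_J}\Big)\le C\mathcal N(\delta).\qquad∎$$
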